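# Symmetric Entropy Regions of Infinite Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine when symmetric entropy functions are limits of entropy functions of symmetric distributions. For a permutation group $G$ of a countable set with finite suborbits, all of them are such limits if and only if the closure of $G$ is amenable. We also give an explicit inequality for symmetric entropy functions that holds in every finite degree and fails in infinite degree, and we determine the closed symmetric entropy region of the automorphism group of the Rado graph.

## I. Introduction

Let $N$ be a finite or countably infinite set. A *random field* $X=(X_i,\ i\in N)$ is a family of jointly distributed random variables, each with finitely many values. Its *entropy function*, in bits, is
$$h(A)=H(X_A),\qquad A\subseteq N\text{ finite}.$$
Entropy functions form the region $\Gamma_N^*$. We take closures under pointwise convergence, so $h\in\overline{\Gamma_N^*}$ exactly when every finite restriction of $h$ is almost entropic. This closure lies in the cone $\Gamma_N$ of *polymatroids*, the monotone submodular functions with $h(\emptyset)=0$ [1]. The inclusion is strict for $|N|\ge4$ [2].

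For a permutation group $G$ of $N$, let $\mathrm{fix}_G$ be the space of *$G$-symmetric* set functions, those with $h(\sigma A)=h(A)$ for all $\sigma\in G$. Put
$$\Psi_G^*=\Gamma_N^*\cap\mathrm{fix}_G,\qquad \Psi_G=\Gamma_N\cap\mathrm{fix}_G .$$
Chen and Yeung [3] decided when $\overline{\Psi_G^*}=\Psi_G$ for the groups of partitions. Apte, Chen and Walsh [4] did so for all groups of degrees 4 and 5, and Li, Liu and Chen [5] for degrees 6 and 7.

These regions require symmetry of the entropies only. Let $\Phi_G^*$ be the set of entropy functions of fields whose *distribution* is $G$-invariant. Then
$$\overline{\Phi_G^*}\ \subseteq\ \overline{\Psi_G^*}\ \subseteq\ \overline{\Gamma_N^*}\cap\mathrm{fix}_G\ \subseteq\ \Psi_G. \tag{1}$$
The papers above study the last inclusion. A symmetric entropy function need not come from a symmetric distribution exactly [6], but in finite degree, averaging over $G$ makes the first two inclusions equalities. The second equality is used in [5, Lemma 1], and the same averaging reduces linear programs in [7].

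In this paper we ask which groups allow this symmetrization, and we prove the following.

- If $G$ has finite suborbits, the first two inclusions are equalities when the closure of $G$ is amenable. Otherwise the first is strict (Theorem 3). This covers every countable group acting on itself and the automorphism group of every connected locally finite graph.
- An explicit linear inequality holds on $\Psi_G^*$ in every finite degree and fails for a group of infinite degree (Theorem 4).
- For the automorphism group of the Rado graph, the first inclusion is an equality and the second is strict (Theorem 5).

We do not know whether the second inclusion can be strict when suborbits are finite.

The entropy inequalities we know for invariant fields on infinite groups either follow from information inequalities and the symmetry of the entropies, as in [8], [9], or concern narrower classes such as factors of i.i.d. fields [10]. Theorem 3 shows that, with finite suborbits, all invariant fields obey further linear inequalities exactly when amenability fails. Related phenomena outside entropy are the percolation criterion for amenability in [11] and the failure of invariant monotone couplings in [12].

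Section II fixes notation and quotes two theorems. Section III contains the results, and the Appendix proves a lemma on graphs.

## II. Preliminaries

### A. Permutation groups

The *suborbits* of $G$ are the orbits on $N$ of its point stabilizers. Let $\overline G$ be the closure of $G$ in $\mathrm{Sym}(N)$ under pointwise convergence. Passing to $\overline G$ changes none of the regions in (1). If all suborbits are finite, $\overline G$ is locally compact and its point stabilizers are compact and open.

Compact groups and abelian groups are amenable, and amenability is preserved by extensions and directed unions [13]. We also use the following two results.

**Theorem 1** ([14]). *A locally compact group with left Haar measure $\nu$ is amenable if and only if, for every compact set $K$ and every $\epsilon>0$, there is a compact set $Q$ with $\nu(Q)>0$ and $\nu(KQ)\le(1+\epsilon)\nu(Q)$.*

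**Theorem 2** ([15, Thm. 1.2]). *Consider an infinite inverse sequence of finite permutation groups on pairwise disjoint sets $\Omega_0,\Omega_1,\dots$. Some subset of $\bigcup_j\Omega_j$ is preserved by no nonidentity element of the inverse limit.*

### B. Symmetries in the entropy space

For any set function $h$, the quantities $h(A|B)$ and $I_h(A;B|C)$ are defined by the usual formulas. A field is *binary linear* if each variable is a finite tuple of finite sums modulo 2 from a common family of independent fair bits.

**Lemma 1.** *$\overline{\Phi_G^*}$ is a convex cone.*

*Proof.* Independent products give sums. For $t>0$, take $M>t$ independent copies of an invariant field with entropy function $h$. With probability $1-t/M$, replace all variables simultaneously by a blank. The result is invariant, and its entropy function tends to $th$ as $M\to\infty$. ∎

For a finite set $S$ of triples $j=(A_j,B_j,C_j)$ of finite subsets of $N$, write $A_S=\bigcup_{j\in S}A_j$ and $B_S=\bigcup_{j\in S}B_j$. Define
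$$h^-(S)=h(A_S)-\sum_{j\in S}h(A_j|C_j),$$
$$h^+(S)=I_h(A_S;B_S)+\sum_{j\in S}\big[I_h(C_j;A_j|B_j)+I_h(C_j;B_j|A_j)\big].$$
The next lemma applies the copy argument of [2], in the form used in [16] for the common information of three variables, to all triples at once.

**Lemma 2.** *Let $J$ be a $G$-invariant set of such triples, and let $h\in\overline{\Phi_G^*}$. There is a $G$-symmetric polymatroid $f$ on $J$ with $h^-\le f\le h^+$.*

*Proof.* First let $h$ come from an invariant field $X$, and write $A$ for $X_A$. Conditionally independently given $X$, draw each $W_j$ from the law of $C_j$ given $A_jB_j$. Put
$$f(S)=I(W_S;A_SB_S)=H(W_S)-\sum_{j\in S}H(C_j|A_jB_j).$$
The first expression is monotone and the second is submodular. Since $f$ is determined by the law of $X$, it is $G$-symmetric.

The lower bound follows from
$$f(S)\ge H(A_S)-H(A_S|W_S)\ge H(A_S)-\sum_jH(A_j|W_j).$$
For the upper bound, use
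$$f(S)\le I(A_S;B_S)+I(W_S;A_S|B_S)+I(W_S;B_S|A_S).$$
Conditional independence gives $I(W_S;A_S|B_S)\le\sum_jI(W_j;A_j|B_j)$, and similarly for the last term.

If $h$ is a limit of such functions, the corresponding functions $f$ are pointwise bounded. Take a convergent subsequence. ∎

The next lemma makes an entropy function symmetric and keeps those dependencies that were already symmetric.

**Lemma 3.** *Let $G$ act on a countable set $V$, and let $g(A)=\sum_{D\subseteq A}\mu(D)$ be the entropy function of a binary linear field on $V$. Suppose that $\mu$ is bounded and vanishes outside a $G$-invariant family of finite sets covering each point a bounded number of times. Then some binary linear field has a $G$-symmetric entropy function $h$ with the following property. Let $U^1,\dots,U^n$ be disjoint finite sets with union $A$. If, for every $A'\subseteq A$,*
$$g(\sigma A')-\sum_jg\big(\sigma(A'\cap U^j)\big) \tag{2}$$
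*does not depend on $\sigma\in G$, then $h(A)-\sum_jh(U^j)=g(A)-\sum_jg(U^j)$.*

*Proof.* The values of $\mu$ are integers. Put $\bar\mu(D)=\min_\sigma\mu(\sigma D)$ and $b(D)=\mu(D)-\bar\mu(D)$. For each nonempty $D$, draw $b(D)$ independent uniform vectors of even weight in $\mathbb F_2^D$, and give each point of $D$ its coordinates. Each vector adds $|A\cap D|-1[D\subseteq A]$ to the entropy of $A$.

The numbers $c_v=\sum_{D\ni v}b(D)$ are at most some integer $c$. Give $v$ another $c-c_v$ private bits. The new entropy function is
$$h(A)=c|A|+\sum_{D\subseteq A}\bar\mu(D),$$
which is symmetric.

The quantity (2) is the sum of $\mu(\sigma D)$ over the sets $D\subseteq A'$ that meet at least two of the $U^j$. By Möbius inversion, the hypothesis gives $\bar\mu(D)=\mu(D)$ for all such $D\subseteq A$. The conclusion follows. ∎

## III. Symmetric entropy functions of infinite degree

### A. Groups with finite suborbits

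In a graph, $\mathsf B(v,r)$ denotes the ball of radius $r$ about $v$. The following lemma is proved in the Appendix.

**Lemma 4.** *Let $G\le\mathrm{Sym}(N)$ be closed and nonamenable, with finite suborbits. There are a subgroup $G_0$, an infinite family $V$ of disjoint nonempty finite subsets of $N$ permuted transitively by $G_0$, and a connected $G_0$-invariant graph $\Lambda$ on $V$ of finite degree $d$, with these properties.*

*(a) The set $N_0=\bigcup V$ is disjoint from $\sigma N_0$ for every $\sigma\in G\setminus G_0$.*

*(b) $\sum_v\varphi(u,v)=\sum_v\varphi(v,u)$ for every $u\in V$ and every $G_0$-invariant $\varphi:V^2\to[0,\infty)$.*

*(c) For some $\iota>0$, at least $\iota|F|$ edges leave each finite set $F\subseteq V$. In particular, $d\ge3$.*

*(d) For every $o\in V$ and $r\ge1$ there is a nonempty finite set $U\subseteq V\setminus\mathsf B(o,r)$ such that every $\sigma\in G_0$ with $\sigma U\subseteq U\cup\mathsf B(o,r)$ fixes $\mathsf B(o,r)$ pointwise.*

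**Theorem 3.** *For $G\le\mathrm{Sym}(N)$ with finite suborbits, the following are equivalent:*

1) *$\overline G$ is amenable;*
2) *$\overline{\Phi_G^*}=\overline{\Gamma_N^*}\cap\mathrm{fix}_G$;*
3) *$\overline{\Phi_G^*}=\overline{\Psi_G^*}$.*

*If they fail, some binary linear field has its entropy function in $\Psi_G^*\setminus\overline{\Phi_G^*}$.*

*Proof.* We may assume that $G$ is closed. By (1), 2) implies 3). We prove that 1) implies 2), and then construct the binary linear field when 1) fails.

<u>$\overline{\Phi_G^*}=\overline{\Gamma_N^*}\cap\mathrm{fix}_G$ for amenable $G$:</u>

Fix $h\in\overline{\Gamma_N^*}\cap\mathrm{fix}_G$, a nonempty finite set $F\subseteq N$, and $\epsilon>0$. Apply Theorem 1 to the compact set $K=\{\sigma:\sigma F\cap F\ne\emptyset\}$ to obtain $Q$. The set $E=Q^{-1}F$ is finite. Choose a random vector $Y_E$ whose entropies are all within $\epsilon$ of those of $h$.

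Take a Poisson process on $G\times[0,\infty)$ whose intensity is $\nu$ times Lebesgue measure. Mark its points independently, each with $M$ independent copies of $Y_E$. For $i\in N$, the set $K_i=\{\sigma:\sigma^{-1}i\in E\}$ is compact and open. If it is empty, put $X_i=0$. Otherwise, $i$ is *served* by the earliest point $(\sigma,t)$ with $\sigma\in K_i$, and $X_i$ is coordinate $\sigma^{-1}i$ of that point's mark. Since $K_{\tau i}=\tau K_i$, the field $X$ is invariant.

We have
$$Q\subseteq\bigcap_{i\in F}K_i\subseteq\bigcup_{i\in F}K_i\subseteq KQ.$$
Hence one point serves all of $F$ with probability at least $1-\epsilon$.

Let $\pi$ record which elements of $F$ are served by the same point, together with their coordinates $\sigma^{-1}i$. Its entropy is finite and does not depend on $M$. Let $A\subseteq F$, and condition on a value of $\pi$. If one point serves $F$, the entropy of $X_A$ is within $M\epsilon$ of $Mh(\sigma^{-1}A)=Mh(A)$. In every case it lies between $0$ and $Ms$, where $s=\sum_{i\in F}(h(i)+\epsilon)$. Therefore
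$$\limsup_{M\to\infty}\big|H(X_A)/M-h(A)\big|\le\epsilon(1+s).$$
Lemma 1 now gives $h\in\overline{\Phi_G^*}$.

<u>$\overline{\Phi_G^*}\ne\overline{\Psi_G^*}$ for nonamenable $G$:</u>

Take $G_0$ and $\Lambda$ from Lemma 4. We first construct a field whose entropies are symmetric on certain test sets, although no symmetric polymatroid has those values. We then hide all other entropies. Finally, we show that invariant distributions would produce the forbidden polymatroid.

*Step 1: The test sets.* Choose positive integers $k,m$ with
$$m(d-\iota)\le2k<md.$$
Put $m$ tokens on every edge. By (c), the edges inside a finite set $F$ carry at most $k|F|$ tokens. By Hall's theorem and compactness, each token can be assigned to an endpoint of its edge so that no vertex receives more than $k$. Let $u$ receive $a_{uv}$ tokens from the edge $uv$, so that $a_{uv}+a_{vu}=m$.

At each vertex $u$, take a string $\xi_u$ of $k$ fair bits, with disjoint substrings $\xi_{uv}$ of lengths $a_{uv}$ for the neighbours $v\sim u$. Take further strings $\eta_{uv}$ of $a_{uv}$ fair bits. All bits are independent.

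Introduce *labels* $x_u$ for vertices and $p_{uv},y_{uv},z_{uv}$ for ordered adjacent pairs. The *home* of each of these labels is $u$. The group $G_0$ acts on the set $\mathcal L$ of labels. Define a field $Z$ on $\mathcal L$ by
$$Z_{x_u}=\xi_u,\quad Z_{p_{uv}}=(\xi_u,\xi_v),\quad Z_{y_{uv}}=(\xi_{uv},\xi_{vu}),\quad Z_{z_{uv}}=(\xi_u,\xi_{vu},\eta_{uv}).$$
These strings have lengths $k$, $2k$, $m$ and $k+m$. Let $\rho$ be the entropy function of $Z$. Labels whose homes are more than 2 apart use disjoint bits.

A *test set at $u$* is a subset of one of
$$\{x_u,x_v,p_{uv}\},\quad\{y_{uv},p_{uv}\},\quad\{x_u,z_{uv}\},\quad\{y_{uv},z_{uv}\}\qquad(v\sim u),$$
$$\{y_{uv}:v\sim u\},\qquad\{z_{vu}:v\sim u\}.$$
In the first set, the third string is the concatenation of the other two, which are independent. In each of the next three, the first string is a substring of the second. In the last two, the strings are independent. Thus $\rho(\sigma S)=\rho(S)$ for all test sets $S$ and all $\sigma\in G_0$.

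**Claim 1.** *No $G_0$-symmetric polymatroid $f$ on $\mathcal L$ agrees with $\rho$ on all test sets.*

In such an $f$, the pair $x_ux_v$ determines $y_{uv}$, and $z_{uv}$ determines $x_uy_{uv}$. Hence
$$m=I_f(y_{uv};x_u)+I_f(y_{uv};x_v|x_u)\le I_f(y_{uv};x_u)+I_f(z_{uv};x_v).$$
Sum over $v\sim u$ and apply (b) to the last term:
$$md\le\sum_{v\sim u}I_f(y_{uv};x_u)+\sum_{v\sim u}I_f(z_{vu};x_u).$$
The $y_{uv}$ are independent under $f$, as are the $z_{vu}$. So each sum is at most $f(x_u)=k$, which contradicts $2k<md$.

*Step 2: A symmetric entropy function on $V$.* Fix $o\in V$. A *type* is a triple $(\ell,\gamma,e)$, where $\ell$ is a label with home $o$, $\gamma\in\{1,\dots,d\}$ is a *colour*, and $e\in\{1,2,3\}$. Number the types $1,\dots,T$.

Put $R_0=4$. Successively, let $U_t$ be given by (d) with $r=4R_{t-1}$, and choose an integer $R_t>4R_{t-1}$ with $U_t\subseteq\mathsf B(o,R_t)$. For $\sigma\in G_0$, property (d) gives
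$$\sigma U_t\subseteq U_t\cup\mathsf B(o,4R_{t-1})\ \Longrightarrow\ \sigma U_t=U_t. \tag{3}$$
In particular, no translate of $U_t$ fits in a ball of radius $4R_{t-1}$, so different types have different translates.

For $t=(\ell,\gamma,e)$, call $U=\sigma U_t$ a *sharing set* of type $t$, with label $\lambda(U)=\sigma\ell$. The label is well defined because the stabilizer of $U_t$ fixes $\mathsf B(o,1)$ pointwise.

Independently for each sharing set $U$, give its vertices strings that are uniform subject to having sum $Z_{\lambda(U)}$ modulo 2. Let $Y_v$ consist of all strings given to $v$. This is a binary linear field on $V$, with entropy function
$$g(A)=\rho\big(\{\lambda(U):U\subseteq A\}\big)+\sum_U\rho(\lambda(U))\big(|A\cap U|-1[U\subseteq A]\big). \tag{4}$$
The values $g(v)$ are bounded. The field splits into independent parts, one for each bit in Step 1, and each part lives in a ball of radius $R_T+1$. So the Möbius coefficients of $g$ are bounded and vanish on sets of diameter greater than $2R_T+2$. Lemma 3, applied to $G_0$, yields a symmetric entropy function $h$. Put $\kappa(U)=h(U)-\rho(\lambda(U))$.

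**Claim 2.** *If sharing sets $U^1,\dots,U^n$ have distinct types and their labels form a test set $S$, then*
$$h\Big(\bigcup_jU^j\Big)=\rho(S)+\sum_j\kappa(U^j). \tag{5}$$

Call the $U^j$ *members*, let $A$ be their union, and let $S$ be a test set at $u$. All homes in $S$ are within distance 1 of $u$. A member of type $t$ therefore lies at distances in $[4R_{t-1},R_t+1]$ from $u$. It is more than $2R_{t-1}$ away from every other member, so the members are disjoint.

Consider any sharing set $U\subseteq A$, of type $s$. Its diameter is at most $2R_s$. There are two cases.

- If $U$ meets a member of type $t>s$, it lies inside that member. We call it a *stray* of the member.
- Otherwise, $U$ lies in the union of $\mathsf B(u,R_{s-1}+1)$ and the member of type $s$, if there is one. By (3), this member exists and equals $U$.

For a stray of a member of type $t$, the home of its label is at a distance in $[3R_{t-1},2R_t]$ from $u$. These intervals are at least 4 apart from one another and from $[0,1]$. Hence the strays of one member use no bit that is used by $S$ or by the strays of another member.

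For $A'\subseteq A$, let $P=\{j:U^j\subseteq A'\}$. Formula (4) now gives
$$g(A')-\sum_jg(A'\cap U^j)=\rho\big(\{\lambda(U^j):j\in P\}\big)-\sum_{j\in P}\rho(\lambda(U^j)).$$
The same computation applies to every translate of the family, and the right side does not change. So the hypothesis on (2) holds, and Lemma 3 gives (5).

*Step 3: No invariant approximation.* Transfer the field with entropy function $h$ to $N$. Give each point of $N_0$ the variable of the vertex containing it. Put an independent translated copy on every other set $\sigma N_0$, and put constants elsewhere. By (a) and the $G_0$-symmetry of $h$, this binary linear field has a $G$-symmetric entropy function. We still denote it by $h$, and we identify sets of vertices with their unions in $N$.

Suppose that $h\in\overline{\Phi_G^*}$. Then $h\in\overline{\Phi_{G_0}^*}$. Let $J$ consist of the triples
$$\big(\sigma U_{(\ell,\gamma,1)},\ \sigma U_{(\ell,\gamma,2)},\ \sigma U_{(\ell,\gamma,3)}\big),\qquad\sigma\in G_0.$$
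Such a triple has label $\sigma\ell$ and colour $\gamma$. Every label occurs with every colour. Lemma 2 gives a $G_0$-symmetric polymatroid $f$ on $J$.

Let $S\subseteq J$ have distinct colours, and let its labels form a test set $\lambda(S)$. Then (5) applies to every subfamily of its $3|S|$ sharing sets. It gives
$$h(A_j|C_j)=\kappa(A_j),\qquad I_h(C_j;A_j|B_j)=I_h(C_j;B_j|A_j)=0,$$
$$h(A_S)=\rho(\lambda(S))+\sum_j\kappa(A_j),\qquad I_h(A_S;B_S)=\rho(\lambda(S)).$$
Thus $h^-(S)=h^+(S)=\rho(\lambda(S))$, and $f(S)$ has the same value.

In particular, two triples with the same label and different colours determine each other under $f$. So do two with the same label and the same colour, by comparison with a third of another colour. Hence $f$ descends to a $G_0$-symmetric polymatroid on $\mathcal L$. Every test set has at most $d$ elements, so it lifts to $J$ with distinct colours. The descended polymatroid therefore agrees with $\rho$ on all test sets, contradicting Claim 1. ∎

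By Lemma 1 and the Hahn–Banach theorem, every nonamenable group in Theorem 3 has a finite linear inequality that all invariant fields satisfy and some $G$-symmetric entropy function violates. Examples are the nonabelian free groups of finite rank acting on themselves and the automorphism groups of regular trees of finite degree at least 3. For $\mathbb Z^n$ acting on itself, no such inequality exists.

### B. An inequality of every finite degree

Here ordered triples of points are regarded as triples of singletons, and we omit the braces in the arguments of $h^\pm$.

**Theorem 4.** *Let $G=\langle\alpha,\beta\rangle\le\mathrm{Sym}(N)$. Let $x,x',y,z,p$ be ordered triples of points with $\alpha x=x$ and $\beta x'=x'$. Every $h\in\overline{\Phi_G^*}$ satisfies*
$$\begin{aligned}&h^-(y,\alpha y,\alpha^2y)+h^-(z,\beta z,\beta^2z)+3\big[h^-(z)+h^-(p)+h^-(x,x')\big]\\&\quad\le h^+(x)+h^+(x')+3\big[h^+(y,p)+h^+(p,x,x')+h^+(x,z)+h^+(y,z)\big].\end{aligned} \tag{6}$$
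*If $N$ is finite, (6) holds for every $G$-symmetric almost entropic function. If $N$ is infinite, it fails for some choice of $\alpha,\beta$, the triples, and $h\in\Psi_G^*$.*

*Proof.*

<u>Validity:</u>

Take $f$ from Lemma 2 with $J=N^3$. Its symmetry gives
$$f(y,\alpha y,\alpha^2y)\le f(x)+3f(y|x),\qquad f(z,\beta z,\beta^2z)\le f(x')+3f(z|x').$$
Moreover, $f(z|x')=f(z)-I_f(z;x')$, and
$$\begin{aligned}f(y|x)&=I_f(y;x'|x)+f(y|x,x')\\&\le I_f(z;x')+f(x|z)+f(y|z)+f(y|p)+f(p|x,x').\end{aligned}$$
Adding these gives (6) with $f$ in place of both $h^-$ and $h^+$. Now use $h^-\le f\le h^+$. For finite $N$, apply Theorem 3.

<u>Failure in infinite degree:</u>

The group $\langle\alpha,\beta\mid\alpha^3=\beta^3=1\rangle$ acts on the 3-regular tree, with $\alpha$ and $\beta$ rotating about adjacent vertices $u$ and $v$. Construct $Z$ on this tree as in Step 1, with $k=m=1$. Each vertex receives the token of the edge leading from it towards a fixed end.

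Let $N=\mathcal L\times\{1,2,3\}$, place $Z_\ell$ at all three points over $\ell$, and apply Lemma 3. With singletons as the sets $U^j$, it shows that the resulting $h\in\Psi_G^*$ equals $\rho$ plus a modular function on the points over any test set. As in Step 3, $h^-=h^+=\rho$ on the corresponding sets of triples.

Take the triples over $x_u,x_v,y_{uv},z_{uv},p_{uv}$ as $x,x',y,z,p$. The left side of (6) is $3+6+3(2+2+2)=27$. The right side is $1+1+3(2+2+2+2)=26$. ∎

So (6) is true in every finite degree, but no single derivation from information inequalities and the equalities $h(\sigma A)=h(A)$ proves it for all degrees. Such a derivation would also apply to the example.

### C. The Rado graph

The Rado graph contains every countable graph as an induced subgraph, and isomorphisms between its finite induced subgraphs extend to automorphisms. Jahel and Tsankov [17] showed that its invariant random fields are exchangeable. We show that symmetry of the entropies alone has a corresponding effect. The tool is a double-limit argument of the kind used by Krivine and Maurey [18].

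**Lemma 5.** *Let $X_1,Y_1,X_2,Y_2,\dots$ be finite-valued random variables with uniformly bounded entropies. If $I(X_i;Y_j)=a$ for $i<j$ and $I(X_i;Y_j)=b$ for $i>j$, then $a=b$.*

*Proof.* Rename the values of each variable $1,2,\dots$ in order of decreasing probability. Then $\Pr(X_i>s)\le H(X_i)/\log s$ for $s\ge2$, and similarly for $Y_j$.

Pass to a subsequence along which $1[X_i=x]\to\phi_x$ and $1[Y_j=y]\to\psi_y$ weakly in $L^2$ for all $x,y$. The tail bound gives $\sum_x\phi_x=\sum_y\psi_y=1$ almost surely. Adjoin variables $X,Y$ whose conditional joint law, given the original probability space, is $\phi_x\psi_y$. Their entropies are finite by Fatou's lemma.

In law, $(X_i,Y_j)\to(X_i,Y)$ as $j\to\infty$, and $(X_i,Y)\to(X,Y)$ as $i\to\infty$. The same holds in the other order. Mutual information is continuous along each of these limits, because one marginal is fixed and has finite entropy. Indeed, mutual information and conditional entropy are both lower semicontinuous, and their sum is that fixed entropy. Hence $a=I(X;Y)=b$. ∎

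**Theorem 5.** *If $G$ is the automorphism group of the Rado graph on $N$, then*
$$\overline{\Phi_G^*}=\overline{\Psi_G^*}=\Psi_{\mathrm{Sym}(N)}\subsetneq\overline{\Gamma_N^*}\cap\mathrm{fix}_G .$$

*Proof.*

<u>$\Psi_G^*\subseteq\Psi_{\mathrm{Sym}(N)}$:</u>

For $h\in\Psi_G^*$, the value $h(A)$ depends only on the graph induced on $A$. Let $P_1$ and $P_2$ be two extensions of a finite graph $P$ by one vertex. Find disjoint copies $A_i$ of $P$ and further vertices $v_j$ such that $A_i\cup\{v_j\}$ induces $P_1$ for $i<j$ and $P_2$ for $i>j$. Lemma 5, applied to $X_{A_i}$ and $X_{v_j}$, gives $h(P_1)=h(P_2)$.

Any two graphs on the same finite vertex set are connected by such changes at one vertex. So $h(A)$ depends only on $|A|$.

<u>$\Psi_{\mathrm{Sym}(N)}\subseteq\overline{\Phi^*_{\mathrm{Sym}(N)}}\subseteq\overline{\Phi_G^*}$:</u>

A concave nondecreasing function of $|A|$ vanishing at $0$ is a limit of nonnegative combinations of the functions $\min(k,|A|)$. By Lemma 1, it suffices to approximate these.

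Take i.i.d. uniform points $t_i\in\mathbb F_q$ and $M$ independent uniform polynomials of degree less than $k$. Let $X_i$ list their values at $t_i$. This field is exchangeable. Conditioning on $t_A$ shows that $H(X_A)/(M\log q)\to\min(k,|A|)$ as $M,q\to\infty$.

<u>The last inclusion is strict:</u>

For finite $F\subseteq N$, let $\mathcal A_F$ be the $\mathbb F_3$-algebra with generators $e_u$, $u\in F$, where $e_u^2=1$, adjacent generators anticommute, and other pairs commute. The ordered squarefree monomials form a basis. So for $A\subseteq F$, the algebra is a free left $\mathcal A_A$-module of rank $2^{|F\setminus A|}$. Therefore
$$h(A)=2^{-|F|}\dim\sum_{u\in A}(1+e_u)\mathcal A_F$$
does not depend on $F\supseteq A$, and $h$ is $G$-symmetric. On each $F$ it is a multiple of the rank function of a family of subspaces, so it is almost entropic.

The space $(1+e_u)\mathcal A_F$ is the fixed space of left multiplication by $e_u$. For $F=\{u,v\}$, the two fixed spaces are planes in a space of dimension 4. They meet in a line if $e_u,e_v$ commute, and in $0$ otherwise. Thus $h$ is $3/4$ on nonedges and $1$ on edges, so $h\notin\Psi_{\mathrm{Sym}(N)}$. ∎

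Without finite suborbits, neither of 1) and 2) in Theorem 3 implies the other. The group in Theorem 5 is amenable as a topological group [19], yet 2) fails. The group of the cyclic order on $\mathbb Q/\mathbb Z$ is not amenable, since it acts continuously on the circle without an invariant probability measure. It is transitive on the subsets of each finite size, so the second part of the proof above shows that 2) holds.

## Appendix

We prove Lemma 4. Parts (b) and (c) are standard [11], [20]. The use of spheres in (d) follows [15, Section 5].

### A. The graph and properties (a)–(c)

Fix $i\in N$, with stabilizer $G_i$. The kernel of the modular function of $G$ contains $G_i$, so it is open and unimodular. It is nonamenable because the quotient is abelian. It is the directed union of its open subgroups $\langle G_i,S\rangle$ with $S$ finite and closed under inversion. One of these, $G_0$, is therefore nonamenable, and it is unimodular.

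The orbit $N_0=G_0i$ is infinite, since otherwise $G_0$ would be compact. Property (a) follows from $G_i\le G_0$. Join $\tau i$ to $\tau si$ for $\tau\in G_0$ and $s\in S$, omitting loops. This gives a connected locally finite graph on $N_0$.

Among the $G_0$-invariant partitions of $N_0$ into finite classes, choose $V$ so that the simple quotient graph $\Lambda$ has the least degree. Vertex stabilizers in $G_0$ are compact and open. By unimodularity they have equal Haar measure, which we normalize to 1. Property (b) follows from
$$\sum_v\varphi(u,v)=\int\varphi(u,\sigma u)\,d\sigma=\int\varphi(\sigma^{-1}u,u)\,d\sigma=\sum_v\varphi(v,u).$$

Suppose that (c) fails. Fix $o\in V$. For a compact set $K\subseteq G_0$, choose $r$ with $K^{-1}o\subseteq\mathsf B(o,r)$. There is a nonempty finite set $F$ whose $r$-neighbourhood has at most $(1+\epsilon)|F|$ vertices. The compact set $Q=\{\sigma:\sigma^{-1}o\in F\}$ then satisfies $\nu(Q)=|F|$ and $\nu(KQ)\le(1+\epsilon)|F|$. By Theorem 1, $G_0$ is amenable, a contradiction.

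### B. Property (d)

<u>No nonidentity automorphism of $\Lambda$ has finite support:</u>

Suppose that $\phi$ is one, and let $L$ be the group generated by its conjugates in $\mathrm{Aut}(\Lambda)$. Their supports have a common finite diameter, so each vertex is moved by finitely many of them. The Schreier graph of $L$ on $V$ for these generators is thus locally finite.

Delete the finitely many edges contributed by conjugates that move $o$. If $L$ had an infinite orbit, an infinite component would remain. All its vertices would be at the same distance from $o$ in $\Lambda$, which is impossible. So the orbits of $L$ are finite. They give a coarser $G_0$-invariant partition of $N_0$ into finite classes.

By connectedness, $\phi$ fixes some vertex $u$ and moves a neighbour $v$. Every class adjacent to $Lu$ contains a neighbour of $u$, and the neighbours $v$ and $\phi v$ lie in one class. The new quotient graph has smaller degree, contrary to the choice of $V$.

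<u>Construction of $U$:</u>

Let $B=\mathsf B(o,r)$. Choose $w$ at distance $2r+3$ from $o$, and put $M=\mathsf B(w,r+1)$. Then $|M|>|B|$. For $j\ge0$, let $\Omega_j$ be the set of vertices at distance exactly $3r+5+2j$ from $M$. The sets $B,M,\Omega_0,\Omega_1,\dots$ are disjoint, and no edge joins two of them.

The setwise stabilizer $K$ of $M$ in $\mathrm{Aut}(\Lambda)$ is compact and preserves every $\Omega_j$. If $\sigma\in K$ fixes $\Omega_j$ pointwise, it fixes every vertex closer to $M$. Otherwise, acting by $\sigma$ on those vertices and trivially elsewhere would give a nonidentity automorphism of finite support. Hence the restrictions of $K$ to the sets $\Omega_j$ form an inverse sequence, and $K$ embeds in its limit.

By Theorem 2, some set $P\subseteq\bigcup_j\Omega_j$ is preserved only by the identity of $K$. By compactness, there is an $n$ such that every element of $K$ preserving $P_n=P\cap\bigcup_{j\le n}\Omega_j$ fixes $B$ pointwise. Put $U=M\cup P_n$.

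Let $\sigma U\subseteq U\cup B$. The connected set $\sigma M$ lies in one of $B,M,\Omega_0,\dots,\Omega_n$. It is too large for $B$. It cannot lie in an $\Omega_j$, because it contains all neighbours of $\sigma w$, and one of them would be closer to $M$. Thus $\sigma M=M$, so $\sigma\in K$. Then $\sigma$ preserves each $\Omega_j$, which forces $\sigma P_n=P_n$. Hence $\sigma$ fixes $B$ pointwise. ∎
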